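# A Sharp Public-Sample Threshold for Differentially Private Linear Regression with Sub-Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Public data can remove the dependence of private regression on the conditioning of the covariates. Cao and Zhang do this by whitening with the second moment of $n_B\gtrsim d$ public records, and they observe a threshold near $n_B=d$ in Gaussian experiments. We determine the threshold over the sub-Gaussian class. For any fixed sub-Gaussian parameter $K>1$, it is $K^2d+\Theta(\sqrt d)$. Below it, no zero-concentrated differentially private (zCDP) algorithm reliably improves on the zero predictor over the class, however many private records it receives. Within $O(\sqrt d)$ records above it, a recalibrated version of their estimator succeeds with polynomially many private records. The main tool is a sharp random matrix inequality: every singular value of an $n\times d$ matrix with isotropic $K$-sub-Gaussian rows is within $K\sqrt d$ of $\sqrt n$, up to a remainder independent of $n$ and $d$. An explicit example attains both edges.

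## 1 Introduction

Concentrated differential privacy [3] limits how much an algorithm can learn from a private sample of a given size. A zCDP algorithm therefore cannot search an unbounded parameter space. In regression, this usually means that the analyst must bound the scale and conditioning of the covariates in advance.

A public sample can replace such bounds. Bie, Kamath and Singhal [4] show that $d+1$ public records suffice to learn an unbounded $d$-dimensional Gaussian. Ben-David et al. [5] show that about $d$ are necessary under pure privacy. Under the weaker notion of $(\varepsilon,\delta)$-privacy, regression is possible with no public data and no bound on the conditioning [7, 8].

Cao and Zhang [1] bring public data to sufficient statistics perturbation [6] under zCDP, and they allow sub-Gaussian covariates (see also [2]). Their estimator, DP-PMTOLSE, whitens the private records with the public second moment before clipping and adding noise. Its analysis rests on spectral bounds $L,U\approx(1\pm C\sqrt{d/n_B})^{-2}$, with $C$ unspecified. They suggest that a public sample slightly larger than $d$ is enough.

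The value of $C$ is a random matrix question. For Gaussian rows, $C=1$ [9]. For $K$-sub-Gaussian rows, the textbook bound is $O(K^2)$ [10, Theorem 4.6.1]. Jeong, Li, Plan and Yılmaz [11] improve this to $O(K\sqrt{\log K})$, and they show that this order is needed for a single direction. Chafaï and Tikhomirov [12] obtain the Gaussian edges asymptotically when norms of projections concentrate, a property that can fail for every $K>1$. A very recent preprint [13] also announces improved tail bounds for independent centred rows. We have not been able to compare its constants with ours.

We ask how far the public-sample requirement of [1] can be lowered, by their method or by any other. Our contributions are as follows.

- **Sharp spectral regularization.** The constant is exactly $C=K$. The bound is non-asymptotic and has a dimension-free remainder (Theorem 1). It removes both the factor $\sqrt{\log K}$ and the unspecified constant from the dimension term of [11].
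- **Utility down to the threshold.** With new clipping radii, DP-PMTOLSE works from $K^2d+O(\sqrt d)$ public records. The finite public sample inflates its privacy error bound by a factor of order $(1-K^2d/n_B)^{-1}$, up to a logarithm (Theorem 2).
- **A matching lower bound for all algorithms.** Every zCDP algorithm needs $K^2d+\Omega(\sqrt d)$ public records, even if it sees them in full, with labels, and the model is noiseless (Theorems 3 and 4).

Section 2 sets up the problem. Section 3 states the results, Section 4 gives examples, and Section 5 lists what remains open. The main proofs are in the appendices.

## 2 Problem Setup and Motivation

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. Numbered constants are fixed. We write $\|v\|_\Sigma^2=v^\top\Sigma v$, and $\kappa(\Sigma)$ is the condition number.

### 2.1 Privacy background

**Definition 1 (zCDP [3]).** An algorithm is $\rho$-zCDP if, for every fixed public dataset, replacing one private record changes the law of its output by at most $\rho q$ in Rényi divergence of order $q$, for all $q>1$.

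We use three facts from [3]. First, Gaussian noise of variance $\Delta^2/(2\rho)$ per coordinate makes a query of $\ell_2$-sensitivity $\Delta$ satisfy $\rho$-zCDP. Second, budgets add under composition, and post-processing is free. Third, if two private datasets differ in $j$ records, the KL divergence between the output laws is at most $\rho j^2$. The last fact is called group privacy.

### 2.2 Private linear regression with a public sample

**Definition 2.** Let $K\ge1$. A random vector $x$ with $\Sigma=\mathbb E xx^\top\succ0$ is *$K$-sub-Gaussian* if
$$\mathbb E e^{\langle v,x\rangle}\le 2\exp(K^2\|v\|_\Sigma^2/2)\qquad\text{for all }v.$$
It is *isotropic* if $\Sigma=I$.

Surjective linear maps preserve $K$-sub-Gaussianity. The factor $2$ allows non-centred vectors and covers the Orlicz convention. Indeed, if $\|\langle v,x\rangle\|_{\psi_2}\le\psi\|v\|_\Sigma$ for all $v$, then $\lambda u\le\lambda^2\psi^2/4+u^2/\psi^2$ shows that $K=\max(1,\psi/\sqrt2)$ works. Our hard instances satisfy the definition without the factor $2$.

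Let $\mathcal P(d,K)$ be the class of laws of $(x,y)\in\mathbb R^d\times\mathbb R$ such that
$$y=x^\top\beta^\star+\varepsilon,\qquad \mathbb E(\varepsilon\mid x)=0,$$
and each of $x$ and $y$ is $K$-sub-Gaussian. Put $\sigma_y^2=\mathbb Ey^2$. No bounds are placed on $\Sigma$, $\beta^\star$ or $\sigma_y$.

We observe independent i.i.d. samples $(A,y_A)$ of $n_A$ private records and $(B,y_B)$ of $n_B$ public records. Let $\hat\Sigma_A=A^\top A/n_A$, and let $\hat\beta_A$ be the least squares estimator on the private sample. We measure error in the prediction norm $\|\cdot\|_\Sigma$. The zero predictor always has error at most $\sigma_y$.

**Definition 3 (Public-sample threshold).** Fix $\alpha\in(0,1)$, $\rho>0$ and $\eta\in(0,1/2)$. Let $n_B^\star$ be the least $n_B$ for which some finite $n_A$ and some $\rho$-zCDP estimator satisfy
$$\mathbb P(\|\hat\beta-\beta^\star\|_\Sigma\le\alpha\sigma_y)\ge1-\eta\qquad\text{for every law in }\mathcal P(d,K).$$

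### 2.3 Public second-moment transformation and a hard design

Following [1], define
$$\hat\Sigma_B=B^\top B/n_B,\qquad \hat\sigma_{y,B}^2=\|y_B\|_2^2/n_B,\qquad \tilde\Sigma=\hat\Sigma_B^{-1/2}\Sigma\hat\Sigma_B^{-1/2}.$$
The transformation is useful when $\tilde\Sigma$ is well conditioned. To see why $K^2d$ records might be needed, consider
$$x=K\xi g,\qquad \xi\sim\mathrm{Bernoulli}(K^{-2}),\qquad g\sim\mathcal N(0,I_d),\tag{1}$$
with $\xi$ and $g$ independent. This vector is isotropic and $K$-sub-Gaussian, but only a fraction $K^{-2}$ of its draws are nonzero. Most of our work goes into showing that no $K$-sub-Gaussian design is worse, to leading order.

## 3 Main Method and Theoretical Guarantees

### 3.1 Recalibrated private regression procedure

For $n_B>K^2d$, put
$$H=\frac1{1-K^2d/n_B},\quad t=\log\frac{4n_A}\eta,\quad r_A^2=256K^2H(d+Ht),\quad r_y^2=54K^2t.$$
The following procedure is Algorithm 1 of [1] with these radii.

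**Algorithm 1.**

1. Replace each private record $(x,y)$ by $(\hat\Sigma_B^{-1/2}x,\ y/\hat\sigma_{y,B})$. Clip the two parts to norms $r_A$ and $r_y$.
2. Form the empirical second moment $\tilde\Sigma_A$ and cross-moment $\tilde\Sigma_{Ay}$ of these records.
3. Draw a symmetric matrix $\mathbf G$ with independent $\mathcal N(0,\sigma_1^2)$ upper-triangular entries, and draw $\mathbf g\sim\mathcal N(0,\sigma_2^2I_d)$. Here $\sigma_1=2r_A^2/(\sqrt\rho\,n_A)$ and $\sigma_2=2r_Ar_y/(\sqrt\rho\,n_A)$.
4. Output $\bar\beta^{DP}=\hat\sigma_{y,B}\hat\Sigma_B^{-1/2}(\tilde\Sigma_A+\mathbf G)^{-1}(\tilde\Sigma_{Ay}+\mathbf g)$. If a required inverse does not exist, output $0$.

### 3.2 Sharp spectral regularization

For $X\in\mathbb R^{n\times d}$, let $s_1(X)\ge\dots\ge s_d(X)$ be the square roots of the eigenvalues of $X^\top X$.

**Theorem 1 (Sharp singular value bound).** There is an absolute constant $C_0\ge1$ with the following property. Suppose that each row of $X$ is isotropic and $K$-sub-Gaussian, conditionally on the preceding rows. For $\eta\in(0,1)$, put
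$$a_\eta=C_0K\sqrt{\log(eK)\,\log(eK/\eta)}.$$
Then, with probability at least $1-\eta$,
$$\sqrt n-K\sqrt d-a_\eta\ \le\ s_d(X)\ \le\ s_1(X)\ \le\ \sqrt n+K\sqrt d+a_\eta.$$

The eigenvalues of $\tilde\Sigma$ are $n_B/s_j(B\Sigma^{-1/2})^2$. Hence, when $\sqrt{n_B}>K\sqrt d+a_\eta$, the bound $LI\preceq\tilde\Sigma\preceq UI$ of [1, Lemma 3] holds with
$$L=\Big(1+\frac{K\sqrt d+a_\eta}{\sqrt{n_B}}\Big)^{-2},\qquad U=\Big(1-\frac{K\sqrt d+a_\eta}{\sqrt{n_B}}\Big)^{-2}.$$

**Remark 1 (Method).** The proof uses the barrier method of Batson, Spielman and Srivastava [14], in the random form developed in [15, 16, 12]. The additional step is to choose the barrier afresh before each row, by optimizing a prediction of the final spectral edge. The prediction is the classical variational formula for a deformed Marchenko–Pastur edge [18], applied as if the remaining rows followed (1). The first-order condition of this optimization fixes the Frobenius norm of the resolvent, which makes the remainder dimension-free.

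The clipping radius is governed mainly by $\operatorname{Tr}\tilde\Sigma$. Near the threshold, this is much smaller than $dU$.

**Corollary 1.** If $\sqrt{n_B}\ge K\sqrt d+2a_\eta$, then $H\le1+\sqrt d$, and with probability at least $1-2\eta$,
$$\tfrac14I\preceq\tilde\Sigma\preceq64H^2I,\qquad \operatorname{Tr}\tilde\Sigma\le128Hd.$$

### 3.3 Main utility guarantee

**Theorem 2 (Privacy and utility).** Algorithm 1 is $\rho$-zCDP. Suppose that the private and public laws belong to $\mathcal P(d,K)$ and share $\Sigma$ and $\sigma_y$. Suppose also that
$$\sqrt{n_B}\ge K\sqrt d+2a_\eta,\qquad \sqrt{n_A}\ge4(K\sqrt d+a_\eta),$$
$$\mathcal E:=\frac{K^2H(d+Ht)\sqrt{d+\log(1/\eta)}}{\sqrt\rho\,n_A}\le c.$$
Then, with probability at least $1-9\eta$, no record is clipped and
$$\|\bar\beta^{DP}-\hat\beta_A\|_\Sigma\le C\sigma_y\mathcal E,\qquad \|\hat\beta_A-\beta^\star\|_\Sigma\le CK^2\sigma_y\sqrt{\frac d{\eta n_A}}.$$

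For fixed $K$ and $\eta$, error $\alpha\sigma_y$ is therefore reached with
$$n_A=\tilde O\Big(\frac d{\alpha^2}+\frac{Hd^{3/2}}{\alpha\sqrt\rho}\Big).$$
Even at the smallest admissible $n_B$, the second term is $\tilde O(d^2/(\alpha\sqrt\rho))$.

### 3.4 Lower bound and the threshold

**Theorem 3 (Lower bound for all zCDP algorithms).** Let $k\in\{1,\dots,d-1\}$ and $\alpha\in(0,1)$. Let $\kappa$ satisfy $\kappa':=(1-\alpha)^2k\kappa/(44d)>1$. For every $\rho$-zCDP estimator, there is a noiseless law in $\mathcal P(d,K)$ with $\sigma_y=1$ and $\kappa(\Sigma)\le\kappa$ under which
$$\mathbb P(\|\hat\beta-\beta^\star\|_\Sigma\le\alpha\sigma_y)\le\mathbb P\big(\mathrm{Bin}(n_B,K^{-2})\ge d-k\big)+\frac{2\rho(1+n_A/K^2)^2+2}{k\log\kappa'}.$$

**Remark 2.** In a noiseless model, $\hat\beta_A=\beta^\star$ whenever $A$ has full column rank. The theorem therefore also applies to $\hat\beta_A$, which is the target in [1].

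**Remark 3.** Suppose that $n_B\le(1-\zeta)K^2d$ with $\zeta\in(0,1)$ and $d\ge16/\zeta^2$. For $k=\lfloor\zeta d/2\rfloor$, Chebyshev's inequality bounds the binomial term by $1/4$. For all large $\kappa$, success probability $1/2$ then requires
$$n_A\ge cK^2\sqrt{\zeta d\log(\kappa)/\rho}.$$

**Theorem 4 (Sharp threshold).** Fix $K>1$ and $\eta\in(0,1/2)$, and let $z_{1-\eta}>0$ be the standard normal $(1-\eta)$-quantile. For every $\alpha\in(0,1)$ and $\rho>0$,
$$K\sqrt{K^2-1}\,z_{1-\eta}\le\liminf_{d\to\infty}\frac{n_B^\star-K^2d}{\sqrt d}\le\limsup_{d\to\infty}\frac{n_B^\star-K^2d}{\sqrt d}\le4Ka_{\eta/9}.$$
In particular, $n_B^\star=K^2d+\Theta(\sqrt d)$.

### 3.5 Comparison with the original guarantee

Theorem 4 shows that a public sample slightly larger than $d$ does not suffice for any fixed $K>1$. It also shows that the method of [1] uses public data optimally. Algorithm 1 reads only $\hat\Sigma_B$ and $\hat\sigma_{y,B}$, yet no use of the full labelled public sample can save more than $O(\sqrt d)$ records.

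The radii had to change to obtain the no-clipping statement. The response radius $\sqrt{1+\log(2n_A/\eta)}$ in [1] is eventually smaller than the maximum of $n_A$ standard Gaussians, which is about $\sqrt{2\log n_A}$. Proposition 1 below shows that the covariate radius must depend on $K$ and $H$.

When $\sigma_y\le C\|\beta^\star\|_\Sigma$, Theorem 2 also gives
$$\|\bar\beta^{DP}-\hat\beta_A\|_2\le C\mathcal E\sqrt{\kappa(\Sigma)}\,\|\beta^\star\|_2.$$
The corresponding factor in [1, Theorem 1] is of order $\kappa(\Sigma)\|\beta^\star\|_2$.

## 4 Examples

### 4.1 Attainment of the spectral bounds

**Proposition 1.** Let the covariates follow (1), with $K$ fixed and $d/n_B\to\gamma\in(0,K^{-2})$ as $d\to\infty$. Then, in probability,
$$\frac{s_1(B)}{\sqrt{n_B}}\to1+K\sqrt\gamma,\qquad \frac{s_d(B)}{\sqrt{n_B}}\to1-K\sqrt\gamma,\qquad\frac{\operatorname{Tr}\tilde\Sigma}{Hd}\to1.$$
A nonzero private covariate has squared norm $(1+o_{\mathbb P}(1))K^2Hd$ after transformation.

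*Proof.* We have $B^\top B=K^2W^\top W$, where $W$ is an $N\times d$ standard Gaussian matrix and $N\sim\mathrm{Bin}(n_B,K^{-2})$. Thus $K^2N/n_B\to1$ and $d/N\to K^2\gamma$. By the Bai–Yin and Marchenko–Pastur theorems [18], the extreme eigenvalues of $W^\top W/N$ tend to $(1\pm K\sqrt\gamma)^2$, and the normalized trace of its inverse tends to $(1-K^2\gamma)^{-1}$. Finally, given $B$, the squared norm $K^2g^\top\tilde\Sigma g$ has mean $K^2\operatorname{Tr}\tilde\Sigma$ and variance $2K^4\|\tilde\Sigma\|_F^2=O_{\mathbb P}(d)$. ∎

### 4.2 Invertibility of the public second moment is not enough

The lower bound in Theorem 4 persists for covariates with smooth positive densities. For such covariates, $\hat\Sigma_B$ is almost surely invertible once $n_B\ge d$.

Take a hard record $(x,y)$ from Appendix C.2, and let $g'$ and $\omega'$ be independent standard Gaussians. Put
$$x'=x+s\,\mathbf 1\{x=0\}\,g',\qquad y'=x'^\top\beta^\star+\sigma\omega'.$$
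If $s^2I\preceq\Sigma$, then $x'$ is a mixture of two nondegenerate centred Gaussians whose covariances are at most $K^2\Sigma$. Its second moment dominates $\Sigma$, so the new law belongs to $\mathcal P(d,K)$.

The record $(x',y')$ is within total variation $Cs\|\beta^\star\|_2/\sigma$ of $(x',y+\sigma\omega')$. The latter can be simulated from $(x,y)$, record by record, without knowing $\beta^\star$. Such preprocessing preserves zCDP. Choose $\sigma>0$ and $\alpha'$ with $\alpha\sqrt{1+\sigma^2}<\alpha'<1$. Letting $s\to0$ transfers the bound of Theorem 3 at accuracy $\alpha'$ to the smooth laws at accuracy $\alpha$.

### 4.3 The sample sizes of the original experiment

The experiment in [1, Section 4.1.3] has $K=1$, $d=10$ and $n_B\in\{11,20,100,1000\}$. These give $H\approx11,\ 2,\ 1.11,\ 1.01$. This agrees qualitatively with the large first improvement and the diminishing returns reported there.

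Now keep $d=10$ and $n_B=20$, but take $K=2$. Theorem 3 bounds the worst-case success probability of every zCDP algorithm by $\mathbb P(\mathrm{Bin}(20,1/4)\ge9)<0.05$, for every $n_A$.

## 5 Conclusion and Future Work

Regression under zCDP with unrestricted $K$-sub-Gaussian covariates needs $K^2d+\Theta(\sqrt d)$ public records when $K>1$. Public second-moment whitening attains this number up to the constant in the second term.

We have not determined that constant. We do not claim that the private sample size in Theorem 2 is optimal among all algorithms, and we give no upper bound matching Remark 3. The threshold also relies on concentrated privacy and does not extend to $(\varepsilon,\delta)$-privacy.

## Appendix A Technical Tools

Put $\Lambda=\log(eK)$. In Appendices A and B, $x$ is isotropic and $K$-sub-Gaussian. The first lemma uses the Gaussian linearization of Hsu, Kakade and Zhang [17].

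**Lemma 1.** If $0\preceq P\preceq I$, then
$$\mathbb E\exp\Big(\frac{x^\top Px}{4K^2}\Big)\le2\exp\Big(\frac{\operatorname{Tr}P}4+\frac{\|P\|_F^2}8\Big).$$
Consequently, for $R\succ0$ and $u>0$,
$$\mathbb P\big(x^\top Rx>K^2(2\operatorname{Tr}R+4\|R\|_2u)\big)\le2e^{-u}.\tag{2}$$

*Proof.* Let $g\sim\mathcal N(0,I)$ be independent of $x$, and let $p_j$ be the eigenvalues of $P$. The expectation equals
$$\mathbb E\exp\frac{\langle P^{1/2}g,x\rangle}{\sqrt2K}\le2\,\mathbb Ee^{g^\top Pg/4}=2\prod_j(1-p_j/2)^{-1/2}.$$
Now use $-\log(1-u)\le u+u^2$ on $[0,1/2]$. For (2), take $P=R/\|R\|_2$, note that $\|P\|_F^2\le\operatorname{Tr}P$, and apply Markov's inequality. ∎

The next lemma is a variant of [11, Lemma 2.1].

**Lemma 2.** There is an absolute constant $C_1\ge64$ such that the following holds with $\nu=C_1K^2\Lambda$. Let $V,W\ge0$, with $\mathbb EV\le2$. Suppose that $\mathbb P(V>K^2u)$ and $\mathbb P(W>u)$ are at most $6e^{-u/8}$ for all $u>0$. Then
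$$\mathbb EVW\le C\Lambda,\qquad\mathbb EV^2\le\nu,\qquad\mathbb Ee^{\lambda V}\le e^{\lambda\mathbb EV+\nu\lambda^2}\quad\text{for }|\lambda|\le1/\nu.$$

*Proof.* Put $u_0=64\Lambda$. Both tail probabilities at $u_0$ are at most $K^{-8}$. Splitting at $W=u_0$ and using Hölder's inequality gives
$$\mathbb EVW\le2u_0+\|V\|_{L^4}\|W\|_{L^4}K^{-4}\le C\Lambda.$$
For $|\lambda|\le1/(K^2u_0)$, splitting at $V=K^2u_0$ gives
$$\mathbb EV^2e^{|\lambda|V}\le2eK^2u_0+\big(\mathbb EV^4e^{V/(32K^2)}\big)^{1/2}K^{-4}\le CK^2\Lambda.$$
The last claim follows from $e^u\le1+u+u^2e^{|u|}/2$. ∎

**Lemma 3.** For a fixed $R\succ0$, put $f=\|R\|_F$ and
$$Q=\frac{x^\top R^2x}{f^2},\qquad Z=\frac{(x^\top Rx-K^2\operatorname{Tr}R)_+}{K^2f},\qquad Y=KZ+\frac QK.$$
Then
$$x^\top Rx+fQ\le K^2\operatorname{Tr}R+KfY.\tag{3}$$
Moreover, $\mathbb EQ=1$, $\mathbb EQ^2\le\nu$ and $\mathbb EQY\le CK\Lambda$. For all $u>0$,
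$$\mathbb P(Q>K^2u)\le3e^{-u/4},\qquad\mathbb P(Y>Ku)\le6e^{-u/8}.$$

*Proof.* Inequality (3) follows from the definitions, and isotropy gives $\mathbb EQ=1$. Lemma 1 with $P=R^2/f^2$ gives the tail of $Q$. With $P=R/f$, it gives $\mathbb P(Z>u)\le3e^{-u/4}$. A union bound gives the tail of $Y$. Finally, apply Lemma 2 with $V=Q$ and $W=Y/K$. ∎

## Appendix B Proofs for the Spectral Bounds

### B.1 Two potentials

For $S\succeq0$ and $M>0$, define
$$\Phi_-(S,M)=\sup_{\ell<\lambda_{\min}(S)}\Big\{\ell+\frac M{1+K^2\operatorname{Tr}(S-\ell I)^{-1}}\Big\},$$
$$\Phi_+(S,M)=\inf_u\Big\{u+\frac M{1-K^2\operatorname{Tr}(uI-S)^{-1}}\Big\}.$$
The infimum runs over those $u>\lambda_{\max}(S)$ for which the denominator is positive. We have
$$\lambda_{\min}(S)\le\Phi_-(S,M)\le\lambda_{\min}(S)+M,\qquad\lambda_{\max}(S)\le\Phi_+(S,M),\tag{4}$$
where the first inequality follows by letting $\ell\uparrow\lambda_{\min}(S)$. One-variable optimization gives
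$$\Phi_-(0,M)=(\sqrt M-K\sqrt d)_+^2,\qquad\Phi_+(0,M)=(\sqrt M+K\sqrt d)^2.\tag{5}$$

The infimum is always attained, because its objective diverges at both ends of its interval. The supremum is attained whenever $\Phi_-(S,M)>\lambda_{\min}(S)$, because its objective tends to $-\infty$ at one end and to $\lambda_{\min}(S)$ at the other.

**Lemma 4.** At a maximizer $\ell$, put $R=(S-\ell I)^{-1}$ and $w=(1+K^2\operatorname{Tr}R)^{-1}$. At a minimizer $u$, put $R=(uI-S)^{-1}$ and $w=(1-K^2\operatorname{Tr}R)^{-1}$. In either case, let $f=\|R\|_F$ and let $\varphi$ be the square root of the potential. Then
$$Kfw=1/\sqrt M,\qquad w/\varphi\le1/\sqrt M.\tag{6}$$

*Proof.* In both cases the derivative of the objective is $1-MK^2w^2f^2$. This gives the equality.

For the lower potential, $\ell f^2=\operatorname{Tr}(R^2S)-\operatorname{Tr}R\ge-\operatorname{Tr}R$. Hence $\ell\ge-MK^2w^2\operatorname{Tr}R=Mw^2-Mw$.

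For the upper potential, $uf^2=\operatorname{Tr}(R^2S)+\operatorname{Tr}R\ge\operatorname{Tr}R$. Hence $u\ge MK^2w^2\operatorname{Tr}R=Mw^2-Mw$.

Adding $Mw$ gives $\varphi^2\ge Mw^2$ in both cases. ∎

### B.2 Adding one row

Fix $b\ge C_2K\Lambda$, where $C_2$ is a sufficiently large absolute constant, and put $\mu=b/\nu$. In the next two lemmas, $S\succeq0$ is deterministic, $S'=S+xx^\top$, and $M'=M-h>0$.

**Lemma 5 (Lower edge).** Suppose that $\sqrt M\ge2b$, that $0\le h\le1-b/\sqrt M$, and that $\varphi:=\Phi_-(S,M)^{1/2}\ge b$. Then $\varphi':=\Phi_-(S',M')^{1/2}$ satisfies $\mathbb Ee^{-\mu\varphi'}\le e^{-\mu\varphi}$.

*Proof.* If $\varphi^2=\lambda_{\min}(S)$, then $\varphi'\ge\varphi$ by (4), and we are done. Otherwise take $\ell,R,w,f$ from Lemma 4 and $Q,Y$ from Lemma 3.

*Step 1: a feasible shift.* Put
$$q=x^\top Rx,\qquad\delta=\frac Q{1+q+fQ}.$$
This is the shift of [16, Lemma 4.1], with the Frobenius norm in place of a multiple of the trace. It satisfies $\delta f<1$ and $\delta/(1-\delta f)=Q/(1+q)$.

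Let $r_j$ be the eigenvalues of $(S'-\ell I)^{-1}$. This matrix is dominated by $R$, so $\sum_jr_j^2\le f^2$. In particular $\ell+\delta<\lambda_{\min}(S')$. The Sherman–Morrison formula gives $\sum_jr_j=\operatorname{Tr}R-f^2Q/(1+q)$. Therefore
$$\operatorname{Tr}(S'-(\ell+\delta)I)^{-1}=\sum_j\frac{r_j}{1-\delta r_j}\le\sum_jr_j+\frac{\delta f^2}{1-\delta f}=\operatorname{Tr}R.$$
It follows that $\varphi'^2\ge\ell+\delta+M'w=\varphi^2+\delta-wh$.

By (3) and (6), $w(1+q+fQ)\le1+Y/\sqrt M$. Hence
$$\varphi'^2\ge\varphi^2+w(D-h),\qquad D:=\frac Q{1+Y/\sqrt M}.$$
Since $Y\ge Q/K$, we also have $D\le K\sqrt M\le b\sqrt M$.

*Step 2: square roots.* We use $\sqrt{1+u}\ge1+u/2-u^2/2$, which holds for $u\ge-1$. It applies to $u=w(D-h)/\varphi^2$ because $w,h\le1\le\varphi$. By (6), $w/\varphi^2\le1/(b\sqrt M)$. Also $(D-h)^2\le D^2+1$. Therefore
$$\varphi'-\varphi\ge\frac w{2\varphi}(V-h'),\qquad V:=D-\frac{D^2}{b\sqrt M},\quad h':=h+\frac1{b\sqrt M}.$$

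*Step 3: the exponential moment.* We have $0\le V\le Q$, so Lemma 2 applies to $V$. Since $D\ge Q-QY/\sqrt M$, Lemma 3 gives
$$\mathbb EV-h'\ge\frac{b-CK\Lambda-(\nu+1)/b}{\sqrt M}\ge\frac b{2\sqrt M}$$
when $C_2$ is large. Put $\lambda=\mu w/(2\varphi)$. By (6), $\lambda\le b/(2\nu\sqrt M)\le1/\nu$. Lemma 2 now gives
$$\mathbb Ee^{-\mu(\varphi'-\varphi)}\le\exp\Big(-\frac{\lambda b}{2\sqrt M}+\nu\lambda^2\Big)\le1.\qquad∎$$

**Lemma 6 (Upper edge).** Suppose that $\sqrt M\ge b$ and $h\ge1+b/\sqrt M$. Then $\varphi:=\Phi_+(S,M)^{1/2}$ and $\varphi':=\Phi_+(S',M')^{1/2}$ satisfy $\mathbb Ee^{\mu\varphi'}\le e^{\mu\varphi}$.

*Proof.* Take $u,R,w,f$ from Lemma 4 and $Q,Y$ from Lemma 3.

*Step 1: feasible shifts.* As in [14], define for $\delta>0$
$$R_\delta=((u+\delta)I-S)^{-1},\qquad\pi_\delta=\operatorname{Tr}R-\operatorname{Tr}R_\delta=\delta\operatorname{Tr}(RR_\delta),\qquad T_\delta=R_\delta+R_\delta^2/\pi_\delta.$$
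Call $\delta$ feasible if $x^\top T_\delta x\le1$. In that case $x^\top R_\delta x<1$, so $u+\delta>\lambda_{\max}(S')$. Sherman–Morrison then gives
$$\operatorname{Tr}((u+\delta)I-S')^{-1}=\operatorname{Tr}R_\delta+\frac{x^\top R_\delta^2x}{1-x^\top R_\delta x}\le\operatorname{Tr}R.$$
The matrix $T_\delta$ decreases to $0$ as $\delta$ grows, so feasible shifts exist. Let $wD$ be their infimum. Then
$$\varphi'^2\le\varphi^2+w(D-h).\tag{7}$$

*Step 2: typical rows.* In the eigenbasis of $S$, we see that $R_\delta\preceq R$, $R_\delta^2\preceq R^2$ and $\pi_\delta\ge\delta f^2/(1+\delta f)$. With (3) and (6), this gives
$$x^\top T_\delta x\le x^\top Rx+fQ+\frac Q\delta\le1-\frac1w\Big(1-\frac Y{\sqrt M}\Big)+\frac Q\delta.$$
Hence
$$D\le Q(1+2Y/\sqrt M)\qquad\text{on the event }\{Y\le\sqrt M/2\}.\tag{8}$$

*Step 3: the tail of $D$.* Fix $\delta>0$. Put $N=\delta R_\delta$ and $N'=\delta R_\delta^2/\pi_\delta$. Then $N\preceq I$. Since $\pi_\delta\ge\delta\|R_\delta\|_F^2$, we have
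$$\operatorname{Tr}N'\le1,\qquad\operatorname{Tr}N=\delta\operatorname{Tr}R-\delta\pi_\delta\le\delta\operatorname{Tr}R-\|N\|_F^2.$$
The matrix $P=(N+N')/2=\delta T_\delta/2$ therefore satisfies $0\preceq P\preceq I$ and
$$\frac{\operatorname{Tr}P}4+\frac{\|P\|_F^2}8\le\frac{\delta\operatorname{Tr}R-\|N\|_F^2+1}8+\frac{\|N\|_F^2+1}{16}\le\frac{\delta\operatorname{Tr}R}8+\frac3{16}.$$
The shift $\delta$ is infeasible exactly when $x^\top Px>\delta/2$. By Lemma 1 and Markov's inequality, this has probability at most
$$2e^{3/16}\exp\Big(-\frac{\delta(1-K^2\operatorname{Tr}R)}{8K^2}\Big)\le3e^{-\delta/(8K^2w)}.$$
Thus $\mathbb P(D>K^2s)\le3e^{-s/8}$ for all $s>0$.

*Step 4: the exponential moment.* Use (8) on its event and Cauchy–Schwarz on the complement. With Lemma 3 and Step 3, this gives
$$\mathbb ED\le1+\frac{CK\Lambda}{\sqrt M}+CK^2e^{-\sqrt M/(32K)}.$$
If $C_2\ge128$, then $K^2e^{-\sqrt M/(64K)}\le1$, so the last term is at most $CK/\sqrt M$. For large $C_2$, we get $\mathbb ED\le1+b/(2\sqrt M)\le2$. Hence Lemma 2 applies to $D$, and $\mathbb ED-h\le-b/(2\sqrt M)$.

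By (7) and concavity of the square root, $\varphi'-\varphi\le w(D-h)/(2\varphi)$. As before, $\lambda=\mu w/(2\varphi)\le b/(2\nu\sqrt M)\le1/\nu$. Therefore
$$\mathbb Ee^{\mu(\varphi'-\varphi)}\le\exp\Big(-\frac{\lambda b}{2\sqrt M}+\nu\lambda^2\Big)\le1.\qquad∎$$

### B.3 Proof of Theorem 1

Let $x_1,\dots,x_n$ be the rows and put $S_i=\sum_{j\le i}x_jx_j^\top$. We apply Lemmas 5 and 6 conditionally on the first $i$ rows.

*Upper edge.* Put $M_i=(\sqrt{n-i}+b)^2$. For $i<n$,
$$M_i-M_{i+1}\ge1+b/\sqrt{n-i}\ge1+b/\sqrt{M_i}.$$
Iterating Lemma 6 and using (4) and (5) gives $\mathbb Ee^{\mu s_1(X)}\le e^{\mu(\sqrt n+b+K\sqrt d)}$. Hence
$$\mathbb P\big(s_1(X)>\sqrt n+K\sqrt d+2b\big)\le e^{-b^2/\nu}.$$

*Lower edge.* We show that $s_d(X)\ge\sqrt n-K\sqrt d-5b$, except with probability $e^{-b^2/\nu}$. We may assume that the right side is positive.

Put $m_i=\sqrt{n-i+16b^2}$ and $M_i=(m_i-2b)^2$. Then $\sqrt{M_i}\ge2b$ and $m_i\le2\sqrt{M_i}$. For $i<n$,
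$$0\le M_i-M_{i+1}=1-\frac{4b}{m_i+m_{i+1}}\le1-\frac b{\sqrt{M_i}}.$$
Let $\varphi_i=\Phi_-(S_i,M_i)^{1/2}$. By (5), $\varphi_0\ge\sqrt n-K\sqrt d-2b>3b$.

Stop at the first $i$ with $\varphi_i<\varphi_0-b$, or at $n$ if there is none. Before that time $\varphi_i\ge b$, so Lemma 5 shows that the stopped process $e^{-\mu\varphi_i}$ is a supermartingale. By Markov's inequality, such an $i$ exists with probability at most $e^{-\mu b}=e^{-b^2/\nu}$. If none exists, then (4) and $\sqrt{M_n}=2b$ give
$$s_d(X)\ge\varphi_n-2b\ge\varphi_0-3b\ge\sqrt n-K\sqrt d-5b.$$

Finally, take $b=a_\eta/5$. For large $C_0$, we have $b\ge C_2K\Lambda$ and $2e^{-b^2/\nu}\le\eta$. ∎

### B.4 Proof of Corollary 1

Write $n=n_B$, $X=B\Sigma^{-1/2}$ and $\Delta=\sqrt n-K\sqrt d$. Then $\Delta\ge2a_\eta\ge K$, so $H\le\sqrt n/\Delta\le1+\sqrt d$.

For each integer $k\ge0$, let $d_k$ be the largest $j\in\{1,\dots,d\}$ with $\sqrt n-K\sqrt j\ge2^k\Delta$, if one exists. Apply Theorem 1 to the first $d_k$ columns of $X$, with failure probability $2^{-k}\eta$. The remainder is at most $\sqrt{1+k}\,a_\eta\le2^{k-1}\Delta$. By interlacing and a union bound, with probability at least $1-2\eta$,
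$$s_{d_k}(X)\ge2^{k-1}\Delta\quad\text{for all such }k,\qquad s_1(X)\le2\sqrt n.$$
The last bound comes from $k=0$, and it gives $\tilde\Sigma\succeq I/4$.

Given $j\le d$, choose $k$ with $2^k\Delta\le\sqrt n-K\sqrt j<2^{k+1}\Delta$. Then $j\le d_k$, so $s_j(X)\ge(\sqrt n-K\sqrt j)/4$. Hence
$$\frac n{s_j(X)^2}\le\frac{64n^2}{(n-K^2j)^2}\le64H^2.$$
Since $n-K^2d\ge\Delta^2\ge K^2$, we have $n-K^2(j-1)\le2(n-K^2j)$. The resulting sum telescopes:
$$\operatorname{Tr}\tilde\Sigma\le\sum_{j=1}^d\frac{128n^2}{(n-K^2j)(n-K^2(j-1))}=128Hd.\qquad∎$$

## Appendix C The Main Proofs

### C.1 Proof of Theorem 2

*Privacy.* Fix the public data. After clipping, the two statistics have sensitivities at most $2r_A^2/n_A$ and $2r_Ar_y/n_A$. Each noisy release is therefore $(\rho/2)$-zCDP, and the output is a post-processing of the pair.

*Good events.* Corollary 1 fails with probability at most $2\eta$. Apply Theorem 1 also to $y_B/\sigma_y$, to $y_A/\sigma_y$ and to $A\Sigma^{-1/2}$. The sample size assumptions and $a_\eta\ge K$ show that, except with probability $3\eta$,
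$$\sigma_y/3\le\hat\sigma_{y,B}\le2\sigma_y,\qquad\|y_A\|_2^2/n_A\le4\sigma_y^2,\qquad\hat\Sigma_A\succeq\Sigma/2.$$

Condition on good public data. Apply (2) to $\Sigma^{-1/2}x$ with $R=\Sigma^{1/2}\hat\Sigma_B^{-1}\Sigma^{1/2}$, which has the same spectrum as $\tilde\Sigma$. This shows that a transformed covariate exceeds $r_A$ in norm with probability at most $2e^{-t}$. The same bound holds for a transformed response and $r_y$, because $9K^2(2+4t)\le r_y^2$. So no record is clipped, except with probability $4n_Ae^{-t}=\eta$.

We have $\sigma_2\le\sigma_1$. By the standard Gaussian norm bounds [10], each of $\|\mathbf G\|_2$ and $\|\mathbf g\|_2$ is at most $C\sigma_1\sqrt{d+\log(1/\eta)}\le C\mathcal E$, except with probability $\eta$. The failure probabilities so far add up to $8\eta$.

*Privacy error.* For small $c$, we have $\|\mathbf G\|_2\le1/16$. Together with $\tilde\Sigma_A\succeq\tilde\Sigma/2$ and $\tilde\Sigma\succeq I/4$, this gives $\tilde\Sigma_A+\mathbf G\succeq\tilde\Sigma/4$. Put
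$$\tilde\beta=\tilde\Sigma_A^{-1}\tilde\Sigma_{Ay}=\hat\sigma_{y,B}^{-1}\hat\Sigma_B^{1/2}\hat\beta_A.$$
Then
$$\|\bar\beta^{DP}-\hat\beta_A\|_\Sigma=\hat\sigma_{y,B}\big\|\tilde\Sigma^{1/2}(\tilde\Sigma_A+\mathbf G)^{-1}(\mathbf g-\mathbf G\tilde\beta)\big\|_2\le8\hat\sigma_{y,B}\big(\|\mathbf g\|_2+\|\mathbf G\|_2\|\tilde\beta\|_2\big).$$
Moreover, $\hat\Sigma_B\preceq4\Sigma\preceq8\hat\Sigma_A$, and $A\hat\beta_A$ is an orthogonal projection of $y_A$. Hence
$$\hat\sigma_{y,B}^2\|\tilde\beta\|_2^2\le8\|y_A\|_2^2/n_A\le32\sigma_y^2.$$
This proves the first bound.

*Sampling error.* Since $\hat\Sigma_A\succeq\Sigma/2$,
$$\|\hat\beta_A-\beta^\star\|_\Sigma\le2\Big\|\frac1{n_A}\sum_i\varepsilon_i\Sigma^{-1/2}x_i\Big\|_2.$$
The summands are independent and centred. We have $\|\varepsilon\|_{L^4}\le2\|y\|_{L^4}\le CK\sigma_y$, and each coordinate of $\Sigma^{-1/2}x$ has $L^4$-norm at most $CK$. The squared norm therefore has mean at most $CK^4\sigma_y^2d/n_A$. Markov's inequality gives the second bound, except with probability $\eta$. ∎

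### C.2 Proof of Theorem 3

The argument combines the design (1) with the information-theoretic packing method of [3]. The principle that public data must reduce the candidates to a bounded list appears in [5].

*The hard family.* Let $\tau=4/\sqrt\kappa$. The condition $\kappa'>1$ implies $\tau<1$. Let $\xi\sim\mathrm{Bernoulli}(K^{-2})$, $z\sim\mathcal N(0,I_{d-1})$ and $\omega\sim\mathcal N(0,1)$ be independent. For $\theta$ in the unit ball of $\mathbb R^{d-1}$, put
$$x=K\xi\,(z,\ \theta^\top z+\tau\omega),\qquad y=K\xi\omega,\qquad\beta^\star=(-\theta,1)/\tau.$$
Then $y=x^\top\beta^\star$ and $\sigma_y=1$. The covariate is the image of (1) under
$$T=\begin{pmatrix}I&0\\\theta^\top&\tau\end{pmatrix},\qquad\|T\|_2\le2,\quad\|T^{-1}\|_2\le2/\tau.$$
So the law belongs to $\mathcal P(d,K)$, and $\kappa(\Sigma)\le16/\tau^2=\kappa$.

For an estimate $\hat\beta=(\beta',\beta_d)$, we have
$$\|\hat\beta-\beta^\star\|_\Sigma^2=\|\beta'+\beta_d\theta\|_2^2+(\tau\beta_d-1)^2.$$
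Let $E$ be the event that this is at most $\alpha^2$. On $E$, we have $\beta_d\ge(1-\alpha)/\tau$, and therefore
$$\|\theta+\beta'/\beta_d\|_2\le r:=\tau/(1-\alpha).\tag{9}$$

*What the public sample reveals.* Draw $\theta$ uniformly from the unit ball. Condition on the variables $(\xi,z,\omega)$ of all public records, which are independent of $\theta$. Suppose that at most $d-1-k$ of these records have $\xi=1$. The complementary event accounts for the binomial term in the theorem.

Choose a subspace of dimension $d-1-k$ that contains the vectors $z$ of those records, and let $\Pi$ be the orthogonal projection onto it. The public sample then depends on $\theta$ only through $\Pi\theta$.

Let $\mathsf P$ be the conditional law of $(\theta,\hat\beta)$. Let $\mathsf Q$ be the corresponding law when every private record is replaced by $(0,0)$. Under $\mathsf Q$, the output depends on $\theta$ only through $\Pi\theta$. By (9), success confines $(I-\Pi)\theta$ to a $k$-dimensional ball of radius $r$ determined by the output.

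Write $V_j$ for the volume of the unit ball in $\mathbb R^j$, with $V_0=1$. Fubini's theorem gives
$$\mathsf Q(E)\le\frac{V_{d-1-k}V_k\,r^k}{V_{d-1}}\le\Big(\frac{edr^2}k\Big)^{k/2}\le(\kappa')^{-k/2}.$$
Here we used $V_{j-1}/V_j\le\sqrt{(j+1)/(2\pi)}$, $V_k\le(2\pi e/k)^{k/2}$ and $16e\le44$.

*What the private sample adds.* The private dataset differs from the all-zero dataset in $N\sim\mathrm{Bin}(n_A,K^{-2})$ records. Group privacy and convexity of the KL divergence give
$$\mathrm{KL}(\mathsf P\,\|\,\mathsf Q)\le\rho\,\mathbb EN^2\le\rho(1+n_A/K^2)^2.$$
Data processing for the indicator of $E$ gives
$$\mathsf P(E)\log\frac1{\mathsf Q(E)}\le\mathrm{KL}(\mathsf P\,\|\,\mathsf Q)+\log2.$$
Thus $\mathsf P(E)$ is at most the second term in the theorem.

Removing the conditioning bounds the success probability averaged over $\theta$. Some $\theta$ does no better than the average. ∎

### C.3 Proof of Theorem 4

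*Upper bound.* Apply Theorem 2 with $\eta/9$ in place of $\eta$ and with
$$n_B=\lceil(K\sqrt d+2a_{\eta/9})^2\rceil.$$
As $n_A\to\infty$, both error bounds divided by $\sigma_y$ tend to zero, uniformly over $\mathcal P(d,K)$. Hence
$$n_B^\star\le K^2d+4Ka_{\eta/9}\sqrt d+4a_{\eta/9}^2+1.$$

*Lower bound.* Fix an estimator and a finite $n_A$ that meet Definition 3 with $n_B^\star$ public records. Apply Theorem 3 with $k=1$ and let $\kappa\to\infty$. This gives
$$\mathbb P\big(\mathrm{Bin}(n_B^\star,K^{-2})\ge d-1\big)\ge1-\eta.$$
This probability is nondecreasing in the number of trials. With $\lfloor K^2d+u\sqrt d\rfloor$ trials, the central limit theorem shows that it tends to the standard normal distribution function at $u/(K\sqrt{K^2-1})$. The limit is less than $1-\eta$ whenever $u<K\sqrt{K^2-1}\,z_{1-\eta}$, which proves the lower bound. ∎
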